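# When Is Matrix-Norm Regularization Distributionally Robust? Sharp Thresholds for Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein *Distributionally Robust Optimization (DRO)* for *Multiclass Logistic Regression (MLR)* has a relaxation, DRO-MLR, that penalizes the spectral norm of the coefficient matrix. We determine when this relaxation is tight. For arbitrary data, tightness is decided by the signs in one $K\times K$ matrix computed from the relaxed solution. For a mixture of $K$ Gaussians in $\mathbb R^p$, with random means of length about one, noise level $\nu/\sqrt{2\log K}$ and Wasserstein radius $\epsilon$, tightness has a sharp threshold at
$$p=\frac{K^2\log K}{\max\{2\epsilon^2,\,1-\nu^2\}}.$$
Above it the two problems share a solution, whose class vectors form an exactly regular simplex. When $p$ is proportional to $K$, there is an explicit interval of noise levels on which the test error of the robust classifier tends to 0 while that of DRO-MLR tends to 1.

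## 1. Introduction

We study the link between robustness and regularization in classification with many classes. With two classes and fixed labels, Wasserstein DRO for logistic regression is the same as norm regularization [1]. With more classes, the worst-case loss has been bounded by matrix norms [2, 3]. Chen, Hao and Paschalidis [4] obtained the DRO-MLR formulation, which penalizes an induced norm, and applied its spectral-norm version to deep image classifiers.

The abstract of [4] calls DRO-MLR a relaxation, while its Theorem 2.1 presents it as a reformulation. The first description is the correct one, because the last step of the proof is an inequality. The exact penalty is the largest distance between two class vectors. This is implicit in that proof, which builds on [5], and exact pairwise constraints were derived by Cui et al. [6]. The two penalties can differ by a factor $\sqrt{K/2}$. They may nevertheless agree at the optimum, and we ask when they do.

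We know of no earlier answer. The closest results concern other problems, and ours differ from them as follows. (i) Ardeshir, Sanford and Hsu [7] found a dimension threshold above which every sample is a support vector, so that two estimators coincide. Here every *pair of classes* becomes active, and the multipliers have no closed form. (ii) Simplex classifiers are known from neural collapse [8], which is usually analyzed with the features as free variables [9]. Here the features are fixed and irregular, and robustness alone produces an exact simplex. (iii) Precise error formulas for Gaussian mixtures such as [10, 11] keep $K$ fixed. We let $K$ grow and obtain zero-one laws that separate DRO from its relaxation.

Section 2 sets up the two problems and gives the tightness test. Section 3 locates the threshold, Section 4 compares the test errors, and Section 5 concludes. All proofs are in the Supplement.

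**Notational convention.** A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $|A|_\infty$ for the largest absolute entry of $A$. We set $\langle A,B\rangle=\operatorname{tr}A'B$ and $P=I-\mathbf 1\mathbf 1'/K$. The $e_k$ are the unit vectors, $g$ is a standard Gaussian vector of the appropriate dimension, and $c,C$ are positive constants. The symbol $\tilde O$ hides powers of $\log K$.

## 2. Problem Formulation

Let $x\in\mathbb R^p$, $y\in\{e_1,\dots,e_K\}$ and $B=[w_1\cdots w_K]$. The predicted probabilities are $q=e^{B'x}/\mathbf 1'e^{B'x}$, and the log-loss is $h_B(x,y)=\log\mathbf 1'e^{B'x}-y'B'x$. Let $\mathbb P$ be a nominal distribution with a finite first moment in which every class occurs, and put $L(B)=\mathbb E^{\mathbb P}h_B$.

Moving a sample costs the Euclidean distance traveled, and labels cannot be changed. With $\operatorname{diam}(B)=\max_{j,k}\|w_j-w_k\|$, the robust problem is
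$$V=\min_B\ \sup_{W_1(\mathbb Q,\mathbb P)\le\epsilon}\mathbb E^{\mathbb Q}h_B=\min_B\ L(B)+\epsilon\operatorname{diam}(B).\tag{1}$$
To see the identity, note that $h_B$ is $\operatorname{diam}(B)$-Lipschitz in $x$. Conversely, $h_B(x,e_k)\ge(w_j-w_k)'x$. For a farthest pair $(j,k)$, move mass $\delta$ of class $k$ a distance $\epsilon/\delta$ along $w_j-w_k$, and let $\delta\to0$.

The DRO-MLR formulation of [4] is
$$\bar V=\min_B\ L(B)+\rho\|B\|,\qquad\rho=\sqrt2\,\epsilon.\tag{2}$$
Since $\operatorname{diam}(B)\le\sqrt2\|B\|$, we have $V\le\bar V$. We call DRO-MLR *tight* if $V=\bar V$. In that case every minimizer of (2) also solves (1).

Replacing $B$ by $BP$ preserves the predictions and increases neither penalty. We therefore work with *centered* matrices, $B=BP$. Such a matrix is a *regular simplex* if $B'B=t^2P$ for some $t>0$, which means that its columns are distinct and equidistant.

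**Theorem 2.1.** *Let $\hat B\ne0$ be a centered minimizer of (2), and let*
$$S=\mathbb E^{\mathbb P}\big[\hat B'x\,(y-q)'\big].$$

*(a) DRO-MLR is tight if and only if $S_{jk}\le0$ for all $j\ne k$.*

*(b) If all these inequalities are strict, then $\hat B$ is a regular simplex and is the only centered minimizer of either problem.*

*(c) If DRO-MLR is not tight, then no regular simplex solves (1).*

**Remark: weighted metrics.** The cost $\|W^{1/2}(x-\tilde x)\|$ used in [4] reduces to ours through $x\mapsto W^{1/2}x$ and $B\mapsto W^{-1/2}B$. Since $S$ involves only logits and labels, the same test applies to every positive definite $W$.

## 3. DRO-MLR in Gaussian Mixtures

In this section we evaluate the test in a model with $K\to\infty$ classes.

**Assumption A.** The columns $m_k$ of $M\in\mathbb R^{p\times K}$ are independent $N(0,I/p)$ vectors, and $p\ge\log^4K$. Under the true distribution $\mathbb P^*$, the class $k$ is uniform and $x=m_k+\sigma g$, where $\sigma=\nu/\sqrt{2\log K}$. The numbers $\nu\ge0$ and $\rho\in(0,1)$ are fixed.

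**Assumption B.** The nominal distribution is $\mathbb P^*$, or the empirical distribution of $N\ge K^8p\log p$ independent samples from it.

With this scaling, reliable classification is possible for $\nu<1$ and impossible for $\nu>1$. For $\nu=0$, the distribution $\mathbb P^*$ is itself a training set with one sample per class. We have not optimized the bound on $N$.

The threshold involves one scalar problem. Let $q(t)$ be the softmax of $t(e_1+\sigma g)\in\mathbb R^K$, and let $\ell(t)=-\mathbb E\log q_1(t)$. Let $t_K$ minimize $\ell(t)+\rho t$, and define
$$\gamma_K=\frac{\rho}{1-\mathbb Eq_1(t_K)}.$$

**Theorem 3.1.** *Under Assumptions A and B:*

*(a) $\gamma_K^2\to\max\{2\epsilon^2,1-\nu^2\}$.*

*(b) If $\gamma_K^2p/K^2-\log K+\frac14\log\log K\to\xi\in[-\infty,\infty]$, then*
$$\Pr(\text{DRO-MLR is tight})\to\exp\Big(-\frac{e^{-2\xi}}{4\sqrt{2\pi}}\Big).$$
*The probability that a regular simplex solves (1) has the same limit.*

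*(c) If $p\le K^2/\log^4K$, then $\bar V-V\ge c\min\{1,K/p\}\log K$ with probability tending to one.*

Parts (a) and (b) give the threshold stated in the abstract, together with its critical window. The proof shows that near the threshold $S_{jk}$ is approximately a positive multiple of $m_j'm_k-2\gamma_K/K$. Tightness is thus decided by the most similar pair of classes, whose inner product is about $2\sqrt{\log K/p}$.

## 4. Out-of-Sample Performance

We now compare the two classifiers by their test error, the $\mathbb P^*$-probability that the largest logit is not that of the true class. Limits are in probability.

**Theorem 4.1.** *Under Assumptions A and B, if $\nu<1$, then the test error of every minimizer of (1) tends to 0. If $\nu>1$, the test error of every classifier tends to 1.*

The second statement is the classical strong converse for the Gaussian channel. The robust classifier therefore reaches the best possible noise threshold at every radius $\epsilon<1/\sqrt2$.

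Suppose now that $p/K\to\kappa\in(0,\infty)$. Let $\zeta\ge0$ be such that $\zeta^2$ has the limiting eigenvalue distribution of $M'M$. This is the Marchenko–Pastur law with mean one and an atom of mass $(1-\kappa)_+$ at zero [12]. If $\rho>\mathbb E\zeta$, then (2) returns zero with probability tending to one, because $\nabla L(0)=-MP/K$ under $\mathbb P^*$. For $\rho<\mathbb E\zeta$, define $\theta>0$ and $\nu_*$ by
$$\mathbb E(\zeta-\theta)_+=\rho,\qquad\nu_*=\frac{\mathbb E[\zeta\min(\zeta,\theta)]}{\sqrt{\mathbb E[\min(\zeta,\theta)^2]}}.$$
Since $\min(\zeta,\theta)$ is not proportional to $\zeta$, Cauchy–Schwarz gives $\nu_*<1$.

**Theorem 4.2.** *Under Assumptions A and B, let $p/K\to\kappa$ and $\rho<\mathbb E\zeta$. The test error of DRO-MLR tends to 0 if $0<\nu<\nu_*$, and to 1 if $\nu>\nu_*$.*

For $\nu_*<\nu<1$, the robust classifier is thus almost always right, and its relaxation at the same radius is almost always wrong. The reason is that (1) essentially rescales the matrix of class means, whereas (2) clips its singular values.

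For $\kappa=1$, the threshold $\nu_*$ decreases from 1 to $8/(3\pi)\approx0.85$ as $\rho$ increases from 0 to $\mathbb E\zeta$. In the latter limit the clipped matrix is proportional to a polar factor. The same constant arises for this reason in Montanaro's analysis of the square-root measurement [13].

## 5. Conclusion

We gave a necessary and sufficient condition for the spectral-norm relaxation of Wasserstein-robust MLR to be tight, and found its sharp threshold in Gaussian mixtures. The relaxation loses nothing once the dimension exceeds an explicit multiple of $K^2\log K$. When the dimension is of order $K$, it tolerates strictly less noise than the robust problem. Our thresholds concern balanced isotropic mixtures and the Euclidean cost. Other distributions and norms remain to be studied.

## References

[1] S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani, D. Kuhn, "Distributionally robust logistic regression," NeurIPS, 2015.

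[2] Z. Cranko, S. Kornblith, Z. Shi, R. Nock, "Lipschitz networks and distributional robustness," arXiv:1809.01129.

[3] R. Chen, I. Ch. Paschalidis, "Robustified multivariate regression and classification using distributionally robust optimization under the Wasserstein metric," arXiv:2006.06090.

[4] R. Chen, B. Hao, I. Ch. Paschalidis, "Distributionally robust multiclass classification and applications in deep image classifiers," arXiv:2109.12772.

[5] P. Mohajerin Esfahani, D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric," Math. Program., 2018.

[6] Z. Cui, D. Z. Long, J. Qi, C. Yang, R. Zhan, "Fragility-aware classification for risk characterization and robust learning," arXiv:2502.13024.

[7] N. Ardeshir, C. Sanford, D. Hsu, "Support vector machines and linear regression coincide with very high-dimensional features," NeurIPS, 2021.

[8] V. Papyan, X. Y. Han, D. Donoho, "Prevalence of neural collapse during the terminal phase of deep learning training," PNAS, 2020.

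[9] D. Mixon, H. Parshall, J. Pi, "Neural collapse with unconstrained features," arXiv:2011.11619.

[10] C. Thrampoulidis, S. Oymak, M. Soltanolkotabi, "Theoretical insights into multiclass classification: a high-dimensional asymptotic view," arXiv:2011.07729.

[11] B. Loureiro et al., "Learning Gaussian mixtures with generalised linear models," arXiv:2106.03791.

[12] V. Marchenko, L. Pastur, "Distribution of eigenvalues for some sets of random matrices," Mat. Sb., 1967.

[13] A. Montanaro, "On the distinguishability of random quantum states," Commun. Math. Phys., 2007.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

[15] A. Bovier, *Statistical Mechanics of Disordered Systems*, Cambridge, 2006.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.

[17] G. A. Watson, "Characterization of the subdifferential of some matrix norms," Linear Algebra Appl., 1992.

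[18] T. Cai, J. Fan, T. Jiang, "Distributions of angles in random packing on spheres," arXiv:1306.0256.

## 6. Supplementary Material

Except in Sections 6.2 and 6.6, we take $\mathbb P=\mathbb P^*$. Estimates involving $M$ hold with probability tending to one, and constants may depend on $\nu,\rho,\kappa$. Comparison with $B=0$ shows that the penalty of any minimizer is at most $\log K$.

### 6.1. Omitted Lemmas

Put $G=M'M-I$, $F=PGP$ and $\mu=\sqrt{\log K/p}$. Let $\zeta_1,\dots,\zeta_{K-1}$ be the singular values of $M$ on $\mathbf 1^\perp$, including zeros. Standard Gaussian bounds [14] give $|G|_\infty=O(\mu)$, and $\|G\|=O(\sqrt{K/p})$ when $p\ge cK$.

Let $A$ be a random symmetric operator on $\mathbb R^K$ or $\mathbf 1^\perp$ whose law is invariant under orthogonal conjugation, and let $\bar A$ be its mean eigenvalue. Concentration on the sphere and polarization give
$$|f_1'Af_2-\bar A\,f_1'f_2|\le\|A\|\,\tilde O(K^{-1/2})\tag{3}$$
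for all $f_1,f_2$ in any fixed list of $O(K)$ vectors in the unit ball of that space.

To track off-diagonal entries, define
$$\|A\|_\diamond=\min\{\alpha+\beta:\ \alpha,\beta\ge0,\ |A_{jk}|\le\alpha\delta_{jk}+\beta/K\text{ for all }j,k\}.$$
This norm is submultiplicative and satisfies $\|A\|\le\|A\|_\diamond\le K|A|_\infty$. Also, $|A_{jk}|\le\|A\|_\diamond/K$ for $j\ne k$.

Write $\mathbb E_k$ for expectation given class $k$. Gaussian integration by parts gives
$$-K\nabla L(B)=MR-\sigma^2BH,\tag{4}$$
where $R_{kj}=\delta_{kj}-\mathbb E_kq_j$ and $H=\sum_k\mathbb E_k[\operatorname{diag}(q)-qq']$.

We compare these matrices with a symmetric model. For $q$ the softmax of $be_1+sg$, put
$$\psi(b,s)=-\mathbb E\log q_1,\qquad a=\tfrac K{K-1}(1-\mathbb Eq_1),\qquad d=\tfrac K{K-1}(1-\mathbb E\|q\|^2).$$
The function $\psi$ is strictly convex and even in $s$, with gradient $(1-1/K)(-a,sd)$. Moreover, $\ell(t)=\psi(t,\sigma t)$. Call a centered $B$ *$(b,s,\eta)$-balanced* if
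$$|B'M-bP|_\infty\le\eta\quad\text{and}\quad|\sigma^2B'B-s^2P|_\infty\le\eta.$$

**Lemma 6.1.** *If $B$ is $(b,s,\eta)$-balanced with $\eta\le1$, then*
$$|L(B)-\psi(b,s)|+\|R-aP\|_\diamond+\|H-dP\|_\diamond\le C\eta,$$
*and $-H_{ij}\ge cd/K$ for $i\ne j$.*

*Proof.* Fix a class $k$. Interpolate the mean and covariance of the logits linearly, with parameter $\lambda$, between $N(bPe_k,s^2P)$ and their actual law. Gaussian interpolation gives
$$|\partial_\lambda\mathbb Ef|\le\eta\,\mathbb E\Big[\sum_i|\partial_if|+\sum_{i,j}|\partial_{ij}f|\Big].$$
For the log-loss the bracket is at most 4. For $f=q_i$ or $f=q_iq_j$ it is at most $24f$. Hence each off-diagonal entry of $R$ and $H$ is within a factor $e^{\pm24\eta}$ of $-a/K$ and $-d/K$, respectively. The diagonal entries are then controlled because the rows sum to zero. ∎

**Lemma 6.2.** *Let $\phi(v)=1+v^2$ for $|v|\le1$, and $\phi(v)=2|v|$ otherwise. Suppose that $b/\log K\to u$, $s/\sqrt{2\log K}\to v\ge0$, $a\to a_\infty$ and $d\to d_\infty$. Then $a_\infty\in[0,1]$, with $a_\infty=1$ if $u<\phi(v)$ and $a_\infty=0$ if $u>\phi(v)$. Moreover, $v\,d_\infty=a_\infty\min(v,1)$.*

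*Proof.* The free energy of Derrida's random energy model [15, Ch. 9] is
$$\frac1{\log K}\log\sum_{j\le K}e^{v\sqrt{2\log K}\,g_j}\to\phi(v)\quad\text{in }L^1.$$
So the convex functions $\psi(u\log K,v\sqrt{2\log K})/\log K$ converge pointwise to $(\phi(v)-u)_+$. Their gradients are $(1-1/K)(-a,2vd)$. Limits of gradients along convergent sequences are subgradients of the limit [16, Thm. 24.5], which gives the claims. ∎

For $r\in(0,1)$, let $t(r)$ minimize $\ell(t)+rt$, and let $J(r)\le\log K$ be the minimum.

**Lemma 6.3.** *For fixed $r$, we have $t(r)=\Theta(\log K)$. At $(b,s)=(t(r),\sigma t(r))$, we have $(r/a)^2\to\max\{r^2,1-\nu^2\}$.*

*Proof.* Since $\dot\ell(0)=-(1-1/K)$, we have $0<t(r)\le(\log K)/r$ for large $K$. Pass to a subsequence as in Lemma 6.2, so that $v=\nu u/2$. The stationarity condition $(1-1/K)(a-\sigma^2td)=r$ becomes
$$r=a_\infty\big(1-\nu\min(v,1)\big).$$
Thus $a_\infty>0$, and so $u\le\phi(v)$. If $u=0$, then $a_\infty=1$ and $r=1$, which is false. If $v\ge1$, then $\nu<1$ and $\phi(v)=\nu u<u$, which is also false.

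Hence $\gamma=r/a_\infty$ equals $1-\nu v$, and
$$\gamma\ge r,\qquad\gamma^2-(1-\nu^2)=\nu^2(\phi(v)-u)\ge0.$$
Either $a_\infty=1$ or $u=\phi(v)$, so one of these inequalities is an equality. ∎

Put $\rho_1=(1+\rho)/2$. Since $t(\cdot)$ is decreasing,
$$J(r)-J(\rho)\ge(r-\rho)\,t(r)\ge c(r-\rho)\log K\qquad(\rho\le r\le\rho_1).\tag{5}$$

**Lemma 6.4.** *We have $V\le J(\rho)+O(\mu\log K)$. Uniformly over $r\in[\rho,\rho_1]$ and centered $B$ with $\operatorname{diam}(B)\le(\log K)/\epsilon$,*
$$L(B)\ge J(r)-\frac r{K-1}\langle M,B\rangle-O(\mu\log^2K).$$

*Proof.* Let $t=t(r)$ and $B_0=tMP$. This matrix is $(t,\sigma t,\eta)$-balanced with $\eta=O(\mu\log K)=o(1)$. Its diameter is $\sqrt2\,t(1+O(\mu))$. Lemma 6.1 with $r=\rho$ gives the first claim.

By (4), Lemma 6.1 and stationarity of $t$,
$$-K\nabla L(B_0)=M(R-\sigma^2tH)=\tfrac{Kr}{K-1}MP+Y,\qquad\|Y\|_F=O(\sqrt K\eta).$$
Now use the tangent inequality for $L$ at $B_0$. We have $\langle M,B_0\rangle=t(K-1)(1+O(\mu))$ and $\|B-B_0\|_F=O(\sqrt K\log K)$, which give the second claim. ∎

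**Lemma 6.5.** *If $\sigma>0$ and $\Delta$ is centered, then*
$$\nabla^2L(B)[\Delta,\Delta]\ge\frac{\min_{i\ne j}(-H_{ij})}{\sigma^{-2}+2\|B\|^2}\,\|\Delta\|_F^2.$$

*Proof.* With $\Delta_i$ the columns of $\Delta$, the left side is
$$\frac1K\sum_k\sum_{i<j}\mathbb E_k\big[q_iq_j\,((\Delta_i-\Delta_j)'x)^2\big].$$
Let $\pi$ be the density of class $k$, reweighted by $q_iq_j$ and normalized. Then $-\nabla^2\log\pi\preceq\beta I$, where $\beta=\sigma^{-2}+2\|B\|^2$. For a unit vector $n$, the Cramér–Rao argument gives
$$1=\big(\mathbb E_\pi[(n'x)\,\partial_n\log\pi]\big)^2\le\beta\,\mathbb E_\pi(n'x)^2.$$
Sum these bounds, using $\sum_{i<j}\|\Delta_i-\Delta_j\|^2=K\|\Delta\|_F^2$. ∎

### 6.2. Omitted Proof to Theorem 2.1

Let $t=\|\hat B\|$, and let $\mathcal T\subseteq\mathbf 1^\perp$ be the top eigenspace of $\hat B'\hat B$. By the formula for the subdifferential of the spectral norm [17], optimality in (2) is equivalent to
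$$-\nabla L(\hat B)=\hat B\Lambda/t,\qquad\Lambda\succeq0,\quad\operatorname{tr}\Lambda=\rho,\quad\operatorname{range}\Lambda\subseteq\mathcal T.\tag{6}$$
For any such $\Lambda$, we have $S=-\hat B'\nabla L(\hat B)=t\Lambda$.

Note that $\|\hat w_j-\hat w_k\|=\sqrt2\,t$ exactly when $e_j-e_k\in\mathcal T$. If $\operatorname{diam}(\hat B)=\sqrt2\,t$, then $\epsilon\,\partial\operatorname{diam}(\hat B)$ therefore consists of the matrices $\hat B\Lambda/t$ with
$$\Lambda=\sum_{j<k}\omega_{jk}(e_j-e_k)(e_j-e_k)',\qquad\omega_{jk}\ge0,\quad\operatorname{tr}\Lambda=\rho,\tag{7}$$
where $\omega_{jk}>0$ only if $e_j-e_k\in\mathcal T$.

(a) Suppose the signs are as stated. Since $\Lambda\mathbf 1=0$, the matrix in (6) has the form (7) with $\omega_{jk}=-\Lambda_{jk}$. Each $e_j-e_k$ of positive weight lies in its range, hence in $\mathcal T$. So $\operatorname{diam}(\hat B)=\sqrt2\,t$ and $\hat B$ solves (1), which gives $V=\bar V$.

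Conversely, if $V=\bar V$, then $\hat B$ solves (1) and has diameter $\sqrt2\,t$. Thus (6) holds with a matrix of the form (7), and the signs follow.

(b) All weights are positive, so $\mathcal T=\mathbf 1^\perp$ and $\hat B$ is a regular simplex. Let $n_{jk}$ be the unit vector along $\hat w_j-\hat w_k$. For any $B$,
$$-\langle\nabla L(\hat B),B\rangle=\sqrt2\sum_{j<k}\omega_{jk}\,n_{jk}'(w_j-w_k)\le\epsilon\operatorname{diam}(B).$$
By the tangent inequality at $\hat B$, a centered minimizer of (1) must give equality here. It is then a multiple of $\hat B$. Since $S\ne0$, the centered logits $\hat B'x$ do not vanish almost surely, so $L$ is strictly convex on that line. This proves uniqueness for (1), and hence for (2).

(c) The two penalties agree on a regular simplex. If one solved (1), we would have $\bar V\le V$. ∎

### 6.3. Omitted Proof to Theorem 3.1

Part (a) is Lemma 6.3 with $r=\rho$.

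**Part (c).** Let $\beta=\|MP\|_*/(K-1)$. The eigenvalues of $F$ on $\mathbf 1^\perp$ are $\zeta_i^2-1$, so
$$2(K-1)(1-\beta)=\sum_i(\zeta_i-1)^2-\operatorname{tr}F,\qquad\operatorname{tr}F=O(K\mu).$$
If $p\le K/2$, at least $K/2-1$ of the $\zeta_i$ vanish. Otherwise $\zeta_i=O(1)$, and the sum is at least $c\|F\|_F^2\ge cK^2/p$. For the last bound, write $M$ in an orthonormal basis of $\mathbf 1^\perp$ and split its independent columns into halves $M_1,M_2$. Then $\|F\|_F^2\ge\|M_1'M_2\|_F^2$, and Chebyshev's inequality applies conditionally on $M_1$.

In the stated range, $\mu\log K=o(\min\{1,K/p\})$. Hence $1-\beta\ge c\min\{1,K/p\}$.

Apply Lemma 6.4 to a minimizer $\hat B$ of (2), with $r=\min\{\rho/\beta,\rho_1\}$. Since $\langle M,\hat B\rangle\le(K-1)\beta\|\hat B\|$, we obtain
$$\bar V-V\ge J(r)-J(\rho)-O(\mu\log^2K).$$
Now (5) proves (c).

**Part (b).** By (c), and because a simplex solution implies tightness, we may assume $p\ge K^2/\log^4K$. We minimize over regular simplices and compute the resulting multiplier.

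*Step 1: the means.* We have $|G|_\infty=\tilde O(K^{-1})$ and $\|G\|=\tilde O(K^{-1/2})$. Apply (3) to $G$ with the vectors $e_j$ and $\mathbf 1/\sqrt K$, and to $F^2$ with the vectors $Pe_j$. This gives
$$|F-G|_\infty=\tilde O(K^{-3/2}),\qquad\|F\|_\diamond+\|G\|_\diamond=\tilde O(1),\qquad\|F^2\|_\diamond=\tilde O(K^{-1/2}).\tag{8}$$

Let $\mathcal U=\{U\in\mathbb R^{p\times K}:U'U=P\}$. Write $MP=U_0A_0$, with $U_0\in\mathcal U$ and $A_0=(P+F)^{1/2}$. Then $\|A_0-P-F/2\|\le\|F\|^2$.

With $\bar m=M\mathbf 1/K$, we have $U_0'M=A_0+U_0'\bar m\mathbf 1'$ and $A_0U_0'\bar m=PG\mathbf 1/K$. The latter identity gives $\|U_0'\bar m\|=\tilde O(K^{-1})$. Therefore
$$|U_0'M-P|_\infty=\tilde O(K^{-1}),\qquad\|U_0'M-P\|=\tilde O(K^{-1/2}).\tag{9}$$

*Step 2: the best simplex.* For $U\in\mathcal U$, the logit noise of $tU$ has law $N(0,\sigma^2t^2P)$, whatever $U$ is. The expected loss of class $k$ is convex in the logit mean. Its gradient at $tPe_k$ is $-aPe_k$, where $a=a(t,\sigma t)$, and its second derivative in a direction $f$ is at most $|f|_\infty^2$. Thus
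$$0\le L(tU)-\ell(t)+\frac{at}K\big(\langle U,M\rangle-K+1\big)\le\frac{t^2}2|U'M-P|_\infty^2.\tag{10}$$

Let $(t,U)$ minimize $L(tU)+\rho t$ over $[0,\infty)\times\mathcal U$, so that $t=O(\log K)$. We have $\langle U,M\rangle\le\langle U_0,M\rangle=K-1+\tilde O(1)$. Comparing with $(t_K,U_0)$ through (10) gives
$$\ell(t)+\rho t\le J(\rho)+\tilde O(K^{-1}).$$
Since $\ddot\ell\le\mathbb E|e_1+\sigma g|_\infty^2=O(1)$, it follows that $\dot\ell(t)=-\rho+\tilde O(K^{-1/2})$. Hence
$$t>0,\qquad a-\sigma^2td=\rho+\tilde O(K^{-1/2}),\qquad a\ge\rho/2.\tag{11}$$

Cauchy–Schwarz for covariances under $q(t)$ gives $|\partial_t\mathbb Eq_1(t)|^2\le\ddot\ell(t)$. Integrating,
$$|\mathbb Eq_1(t)-\mathbb Eq_1(t_K)|^2\le|t-t_K|\,|\dot\ell(t)-\dot\ell(t_K)|,$$
and so
$$a=\rho/\gamma_K+\tilde O(K^{-1/4}).\tag{12}$$

Next compare $(t,U)$ with $(t,U_0)$. By (9) and (10),
$$\tfrac12\operatorname{tr}\big[(U-U_0)'(U-U_0)A_0\big]=\langle U_0-U,M\rangle=\tilde O(K^{-1}).$$
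Hence $\|U-U_0\|_F=\tilde O(K^{-1/2})$. It follows that $\|U'M-P\|=\tilde O(K^{-1/2})$, and $tU$ is $(t,\sigma t,\tilde O(K^{-1/2}))$-balanced.

*Step 3: the multiplier.* The Lagrange conditions in $U$ and $t$ give $-\nabla L(tU)=U\Lambda$, where $\Lambda$ is symmetric, $\Lambda\mathbf 1=0$ and $\operatorname{tr}\Lambda=\rho$. By (4),
$$MR=UA,\qquad A=K\Lambda+\sigma^2tH.\tag{13}$$
The matrix $A=U'MR$ is symmetric, annihilates $\mathbf 1$, and satisfies $\|A-aP\|=o(1)$. So $A\succeq0$.

Taking Gram matrices in (13) eliminates $U$. By Lemma 6.1 and (8),
$$A^2=R'(I+G)R=a^2(P+X),\qquad X=PXP,\quad\|X-F\|_\diamond=\tilde O(K^{-1/2}).$$
By (8) again, $\|X\|_\diamond=\tilde O(1)$ and $\|X^2\|_\diamond=\tilde O(K^{-1/2})$. Grouping factors in pairs gives $\sum_{n\ge2}\|X^n\|_\diamond=\tilde O(K^{-1/2})$. The binomial series for $(P+X)^{1/2}$, together with Lemma 6.1 and (11), now yields
$$\big\|K\Lambda-\rho P-\tfrac a2F\big\|_\diamond=\tilde O(K^{-1/2}).$$

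In particular $\Lambda\succeq0$. By (6), the matrix $tU$ solves (2), with $S=t\Lambda$. By (8) and (12), uniformly over $j\ne k$,
$$\frac{K^2}\rho\Lambda_{jk}=\frac{K\,m_j'm_k}{2\gamma_K}-1+\tilde O(K^{-1/4}).\tag{14}$$

*Step 4: the most similar pair.* If $p>K^2\log^2K$, then $K|G|_\infty=o(1)$ and all entries (14) are negative.

Otherwise we use [18, Cor. 3.1]. It states that the smallest angle $\Theta$ among $K$ independent uniform directions in $\mathbb R^p$, with $\log K=o(\sqrt p)$, satisfies
$$\Pr\big(p\cos^2\Theta-4\log K+\log\log K\le z\big)\to\exp\Big(-\frac{e^{-z/2}}{4\sqrt{2\pi}}\Big).$$
Here $\max_{j\ne k}m_j'm_k=(1+\tilde O(K^{-1}))\cos\Theta>0$. By (14), the largest off-diagonal entry of $S$ has the sign of $p\cos^2\Theta-4\gamma_K^2p/K^2$, unless this difference is $\tilde O(K^{-1/4})$. Take $z=4\xi$ and apply Theorem 2.1. ∎

### 6.4. Omitted Proof to Theorem 4.1

Lemma 6.4 and (5) give $V\le(1-c)\log K$. So a centered minimizer is nonzero, and we write it as $\tau U$ with $\operatorname{diam}(U)=\sqrt2$. The columns $u_j$ of $U$ satisfy
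$$\|U\|_F^2=\frac1K\sum_{j<k}\|u_j-u_k\|^2\le K-1.$$
The tangent inequality at zero, $L(B)\ge\log K-\langle M,B\rangle/K$, then gives $\tau\ge c\log K$.

Lemma 6.4 with $r=\rho$ gives
$$\rho\tau\Big(1-\frac{\langle M,U\rangle}{K-1}\Big)\le O(\mu\log^2K)=o(\log K).$$
Hence $\|U-M\|_F^2=o(K)$. Moreover, every column satisfies
$$\|u_k\|^2=\frac1K\sum_j\|u_k-u_j\|^2-\frac{\|U\|_F^2}K\le1+o(1).$$

Fix $0<\delta<(1-\nu)/6$. All but $o(K)$ indices $j$ have $\|u_j-m_j\|\le\delta$. For these, $|u_j'm_k-\delta_{jk}|\le2\delta$ for every $k$.

Suppose one of the remaining $j$ has $u_j'm_k>2\delta$ for $n$ classes $k$. Summing over them gives $2\delta n\le(1+o(1))\sqrt{n+O(n^2\mu)}$, so $n=O(\delta^{-2})$. Thus all but $o(K)$ classes $k$ satisfy
$$u_k'm_k\ge1-2\delta,\qquad\max_{j\ne k}u_j'm_k\le2\delta.$$
With probability tending to one, $|\sigma u_k'g|\le\delta$ and $\max_j\sigma u_j'g\le\nu+\delta$. The prediction is then correct.

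For $\nu>1$, let $f_k$ be the density of class $k$ and $f_0$ that of $\sigma g$. Any classifier has accuracy at most $K^{-c}+\max_k\Pr_k(f_k>K^{1-c}f_0)$. Under class $k$ we have $\log(f_k/f_0)/\log K\to\nu^{-2}$ in probability. The bound therefore tends to zero for $0<c<1-\nu^{-2}$. ∎

### 6.5. Omitted Proof to Theorem 4.2

*Step 1: a candidate.* Let $B_0$ minimize, over centered $B$, the strictly convex function
$$\psi(b,s)+\rho\|B\|,\qquad b=\frac{\langle M,B\rangle}{K-1},\quad s=\frac{\sigma\|B\|_F}{\sqrt{K-1}}.$$
From now on $b,s,a,d$ are evaluated at $B_0$. We have $\|B_0\|=O(\log K)$, and $B_0\ne0$ because $\|MP\|_*/K\to\mathbb E\zeta>\rho$. The optimality condition is
$$Y:=aMP-\sigma^2dB_0\in K\rho\,\partial\|B_0\|.\tag{15}$$
This is the equation for the proximal map of the spectral norm. So $\sigma^2dB_0/a$ is $MP$ with its singular values clipped at the level $\vartheta>0$ given by $\sum_i(\zeta_i-\vartheta)_+=K\rho/a$.

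*Step 2: its signal and noise.* Pass to a subsequence as in Lemma 6.2 along which $\vartheta\to\vartheta_\infty$. Then $a_\infty>0$ and $\mathbb E(\zeta-\vartheta_\infty)_+=\rho/a_\infty$. Put
$$\chi_1=\mathbb E[\zeta\min(\zeta,\vartheta_\infty)],\qquad\chi_2=\sqrt{\mathbb E[\min(\zeta,\vartheta_\infty)^2]}.$$
The formula for $s$ gives $v\,d_\infty=a_\infty\chi_2/\nu$. By Lemma 6.2, $\min(v,1)=\chi_2/\nu$.

If $v=0$, then $\vartheta_\infty=0$, and $u=0$ by Cauchy–Schwarz. But then $a_\infty=1$ and $\vartheta_\infty=\theta>0$, a contradiction. So $v$, $\vartheta_\infty$ and $d_\infty$ are positive, and
$$\frac u{2v}=\frac{\chi_1}{\nu\chi_2}.$$

The ratio $\chi_1/\chi_2$ is nondecreasing in the clipping level $\vartheta$, since its derivative has the sign of $\mathbb E[\zeta^2;\zeta\le\vartheta]\,\mathbb E(\zeta-\vartheta)_+$. As $\vartheta_\infty\le\theta$, we get $u/(2v)\le\nu_*/\nu$, with equality if $a_\infty=1$.

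If $a_\infty<1$, then $u=\phi(v)$. Also $\chi_1>\chi_2^2$, so $u/(2v)>\min(v,1)$. This excludes $v\ge1$, and hence $u=1+v^2>2v$. In all cases,
$$u>2v\ \text{ if }\nu<\nu_*,\qquad u<2v\ \text{ if }\nu>\nu_*.\tag{16}$$

*Step 3: the solution is close to the candidate.* The operators $B_0'MP$ and $\sigma^2B_0'B_0$ on $\mathbf 1^\perp$ are symmetric and have orthogonally invariant laws. Their mean eigenvalues are $b$ and $s^2$. Also $\|M\mathbf 1/K\|=O(K^{-1/2})$. By (3), $B_0$ is $(b,s,\tilde O(K^{-1/2}))$-balanced. Then (4) and Lemma 6.1 give
$$\|K\nabla L(B_0)+Y\|_F=\tilde O(1).$$

Let $\hat B$ be a centered minimizer of (2), and put $\Delta=\hat B-B_0$. By (15) and monotonicity of the subdifferential,
$$\langle\nabla L(\hat B)-\nabla L(B_0),\Delta\rangle\le\tilde O(K^{-1})\|\Delta\|_F.\tag{17}$$
Since $\|\Delta\|=O(\log K)$, the matrix $B_0+\lambda\Delta$ is $(b,s,1)$-balanced for $0\le\lambda\le\log^{-2}K$. Use Lemmas 6.1 and 6.5 on this interval, and convexity on the rest of $[0,1]$. They bound the left side of (17) below by $c\|\Delta\|_F^2/(K\log^4K)$. Therefore $\|\Delta\|_F=\tilde O(1)$.

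*Step 4: the test error.* Call $j$ *good* if $\|\Delta_j\|\le1$. All but $\tilde O(1)$ indices are good. For good $i,j$ and every $k$,
$$\hat w_j'm_k=b\,\delta_{jk}+O(1),\qquad\sigma^2\hat w_i'\hat w_j=s^2\delta_{ij}+O(1).$$
On a sample from a good class, the true logit is thus $(u+o(1))\log K$ with probability tending to one. By the Sudakov–Fernique inequality and Gaussian concentration [14], the largest of the other good logits is
$$(1+o(1))\,s\sqrt{2\log K}=(2v+o(1))\log K.$$

Each remaining column has $\|M'\hat w_j\|=O(\log K)$. So, outside $\tilde O(1)$ classes $k$, all these columns satisfy $|\hat w_j'm_k|\le1$. Their largest noise term is $O(\sqrt{\log K\log\log K})$, so they do not affect the prediction. The theorem now follows from (16). ∎

### 6.6. Finite Samples

Let $L_N$ be the empirical loss and $L$ the population loss. For $\|\Delta\|_F=1$, we have $|\langle\Delta,\nabla_Bh_B\rangle|\le\sqrt2\|\Delta'x\|$, which has sub-Gaussian norm $O(1)$. Both gradients are $O(p)$-Lipschitz with probability tending to one.

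Take a $1/(pK^4)$-net of $\{\|B\|_F\le K\}$ and a $\frac12$-net of the directions $\Delta$. A union bound gives
$$\sup_{\|B\|_F\le K}\|\nabla L_N(B)-\nabla L(B)\|_F\le C\sqrt{\frac{pK\log(pK)}N}+\frac C{K^4}\le K^{-3}.$$
Since $L_N(0)=L(0)$, we also have $|L_N-L|\le K^{-2}$ on this ball, which contains every matrix at which the loss was evaluated above.

The proofs use optimality for the nominal loss in three ways.

1. Comparisons of values change by $O(K^{-2})$. This is absorbed by the error terms in Theorem 3.1(c), in both uses of (10), and in Section 6.4.
2. Identity (13) acquires an error of norm at most $K^{-2}$. This changes $A^2$ by $O(K^{-1})$ in $\|\cdot\|_\diamond$, which is within the bound on $X-F$.
3. The right side of (17) increases by at most $K^{-3}\|\Delta\|_F$.

All conclusions therefore hold under Assumption B. ∎
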